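# A conjugate gradient algorithm for nonconvex signal models and the exact projection cost of recovery from Gaussian measurements

Claude

*Autonomous unpublished manuscript*

Algorithms of CQ type recover a signal using products with the measurement matrix and projections onto a model set. We determine the worst-case number of projections needed when the model is an arbitrary closed set, possibly nonconvex, that is accessed only through exact projections. Suppose that there are $M$ Gaussian measurements, independent of the signal and the set, and that the squared Gaussian width of the feasible directions at the signal is at most $\delta$. Let $\delta\to\infty$ with $M/\delta\to a$. If $a>2$, an averaged CQ algorithm with a conjugate gradient direction and an adaptive step size converges linearly from every starting point in the set. Its rate is independent of the dimension, and it reaches an error proportional to the noise without knowing the noise level. If $1<a<2$ and there is no noise, the optimal number of projections, over all randomized algorithms and in the worst case over sets and dimensions, is $\exp(\delta-M/2+o(\delta))$. Thus the worst-case threshold for efficient recovery by projections is exactly twice the threshold for uniqueness.

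KEYWORDS

signal processing, nonconvex split feasibility problem, conjugate gradient direction, phase transition, oracle complexity

## 1 Introduction

Many tasks in signal and image recovery start from the degradation model

$$y=Ax^\star+\varepsilon, \tag{1}$$

where $x^\star\in\mathbb R^N$ is the signal, $y\in\mathbb R^M$ is the observation, and $\varepsilon$ is noise. Prior knowledge is expressed by a closed set $C$ containing $x^\star$. Without noise, Eq. 1 becomes the split feasibility problem [2]

$$\text{find } x\in C \text{ such that } Ax\in Q,\qquad Q=\{y\}.$$

For convex $C$ and $f(x)=\frac12\|Ax-y\|^2$, Byrne's CQ algorithm [3] is

$$x_{i+1}=P_C\big(x_i-\tau_i\nabla f(x_i)\big). \tag{2}$$

In 2012, López et al. [4] gave an adaptive step size that does not require $\|A\|$. In 2022, following Sakurai and Iiduka [5], Huang and Liu [1] combined such a step size with the direction

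$$d_{i+1}=-\tau_i\nabla f(x_i)+\beta_i d_i. \tag{3}$$

As in that literature, we call Eq. 3 a conjugate gradient direction. The experiments in [1] compare the speed and quality of recovery, including at different sampling rates. The convergence statement there concerns convex sets, assumes $\beta_i\to0$, and gives no rate. It leaves open what an algorithm built from these operations can achieve with a given number of measurements.

This question is most pressing for nonconvex models, such as wavelet trees [6] and compression codes [7], where Eq. 2 can stop at a wrong point. We study it for a matrix $A$ with independent $\mathcal N(0,1/M)$ entries. The size of the model is measured by the Gaussian width

$$w=w(C,x^\star)=\mathbb E\max_{u\in B}\langle g,u\rangle,\qquad B=\overline{\operatorname{conv}}\left(\{0\}\cup\left\{\frac{x-x^\star}{\|x-x^\star\|}:x\in C,\ x\ne x^\star\right\}\right),$$

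where $g$ is a standard Gaussian vector. By Gordon's theorem [8], slightly more than $w^2$ noiseless measurements determine $x^\star$. For convex sets this is sharp [9].

Oymak, Recht and Soltanolkotabi [10] studied the tradeoff between time and data for Eq. 2. Up to lower-order terms, they proved dimension-free linear convergence for $M>4w^2$ when $C$ is convex, and for $M>32w^2$ when it is not. For convex sets, Berthier, Montanari and Nguyen [11] reached $M>w^2$ by message passing, in a high-dimensional limit with the iteration number fixed. Blumensath [12] treated unions of subspaces under a bi-Lipschitz condition. These works analyze particular algorithms. To our knowledge, neither the optimal threshold for general closed sets nor the cost of recovery below it was known.

We determine both. Let $T$ be the least number of projections with which a randomized algorithm can reach a fixed accuracy on all noiseless instances with $w^2\le\delta$ (Definition 2). As $\delta\to\infty$ and $M/\delta\to a$, we prove that

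$$T=\begin{cases}\exp\big(\delta-\tfrac M2+o(\delta)\big),&1<a<2,\\[2pt] O(1),&a>2.\end{cases} \tag{4}$$

For $a<1$, the data need not determine the signal, as a subspace of dimension $\lfloor\delta\rfloor$ shows. The second line of Eq. 4 is attained by a single-loop algorithm with the direction in Eq. 3, and this algorithm is stable under arbitrary noise.

The main idea is to view the memory in Eq. 3 as a probability distribution on earlier projections, and to minimize the variance of this distribution plus the misfit of its mean. Several ingredients are known. Averaged CQ iterations appear in [13], and our step is a Frank–Wolfe step [14] on distributions. The least variance with a given mean is the quadratic envelope of the indicator function of $C$; see [15]. Our search method for $a<2$ uses the observation process of stochastic localization [16], the "go with the winners" principle [17], and a form of Vitale's bound on the Wills functional [18]. The lower bound is a planting argument. A related gap between statistical and algorithmic thresholds has been studied in sparse regression [19].

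Section 2 contains the definitions and Gaussian estimates. Section 3 presents the two algorithms, their analysis, and the matching lower bound. Section 4 gives applications, and Section 5 concludes.

## 2 Preliminaries

Throughout, $C\subset\mathbb R^N$ is closed, $x^\star\in C$, and the Gaussian matrix $A$ is independent of $(C,x^\star)$. The map $P_C$ is any measurable choice of a nearest point. Norms of vectors are Euclidean. We use Gaussian concentration in the following form: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by more than $\xi$ with probability at most $e^{-\xi^2/(2L^2)}$.

**Definition 1.** *A mixture is a finitely supported probability measure $\mu$ on $C$. Its mean, variance and error are*

$$c=\int x\,d\mu,\qquad v=\int\|x-c\|^2d\mu,\qquad e=c-x^\star .$$

Since $0\in B$ and $\int\|x-x^\star\|\,d\mu\le(v+\|e\|^2)^{1/2}$, every mixture satisfies

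$$e\in (v+\|e\|^2)^{1/2}B. \tag{5}$$

**Definition 2.** *A projection algorithm receives $A$, $y$ and $\delta$, and accesses $C$ only by evaluating $P_C$ at points of its choice. It may use randomness and unlimited computation. For $0<\gamma\le\frac12$, let $T(\delta,M,\gamma)$ be the least $T$ with the following property. In every dimension $N$, some projection algorithm with at most $T$ evaluations returns a point within distance $\gamma$ of $x^\star$, with probability at least $2/3$, whenever $\varepsilon=0$, $\|x^\star\|\le1$ and $w(C,x^\star)^2\le\delta$. The probability is over $A$ and the algorithm.*

We need two known inequalities.

**Lemma 2.1** [8, 20]. *Let $G=\sqrt M A$, and let $g'\in\mathbb R^N$, $h\in\mathbb R^M$ and $g_0\in\mathbb R$ be standard Gaussian, with all four independent. For every continuous $\psi$ and every $b\ge0$,*

(i) $\mathbb E\max_{u\in B}\|Gu\|\le\sqrt M+w$;

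(ii) $\mathbb E\max_{u\in B}\big[\psi(u)-b\|Gu\|-bg_0\|u\|\big]\le\mathbb E\max_{u\in B}\big[\psi(u)-b\|h\|\|u\|-b\langle g',u\rangle\big]$.

**Lemma 2.2** [18, 21]. *Let $(u_k,b_k)$ be a family in $\mathbb R^N\times\mathbb R$ such that $F(g)=\sup_k[\langle g,u_k\rangle+b_k]$ is integrable. Then*

$$\mathbb E\exp\sup_k\Big[\langle g,u_k\rangle-\tfrac12\|u_k\|^2+b_k\Big]\le\exp\mathbb EF(g).$$

Indeed, the supremum on the left is at most $\inf_z[F(z)+\frac12\|z-g\|^2]$. The Gaussian infimum-convolution inequality [21] states that the exponential of this infimum has mean at most $\exp\mathbb EF(g)$.

We next derive the estimates for mixtures.

**Lemma 2.3.** *Let $b_1,b_2\ge0$ with $b_1^2+b_2^2=1$, and let $g$ be independent of $A$. With probability at least $1-e^{-\xi^2/2}$,*

$$\max_{u\in B}\Big[b_1\langle g,u\rangle+b_2\sqrt M\big(\|u\|-\|Au\|\big)\Big]\le w+2+\xi .$$

*Proof.* Condition on $g$ and apply Lemma 2.1(ii) with $b=b_2$ and $\psi(u)=b_1\langle g,u\rangle+b_2\sqrt M\|u\|$. Since $B$ lies in the unit ball, the mean of the maximum is at most

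$$\mathbb E\max_{u\in B}\langle b_1g-b_2g',u\rangle+\mathbb E(g_0)_++\mathbb E(\sqrt M-\|h\|)_+\le w+2.$$

Here we used $\mathbb E(\sqrt M-\|h\|)_+\le M^{-1/2}\,\mathbb E(M-\|h\|^2)_+\le1$. The maximum is a 1-Lipschitz function of $(g,G)$, so concentration finishes the proof. ∎

**Lemma 2.4.** *Let $0<\eta\le1$, $\xi>0$, $M\ge(2+\eta)(w+2+\xi)^2$ and $\lambda\ge10/\eta$. With probability at least $1-2e^{-\xi^2/2}$,*

(C1) $\|e\|^2\le(1-1/\lambda)v+\lambda\|Ae\|^2$ *for every mixture;*

(C2) $\|A(x-x^\star)\|\le2\|x-x^\star\|$ *for every $x\in C$.*

*Proof.* Condition (C2) follows from Lemma 2.1(i) and concentration. Lemma 2.3 with $b_1=0$ and Eq. 5 give

$$\|e\|\le\|Ae\|+\left(\frac{v+\|e\|^2}{2+\eta}\right)^{1/2}.$$

Apply $(X+Y)^2\le X^2/(1-q)+Y^2/q$ with $q=(4+\eta)/(4+2\eta)$ and rearrange. This yields

$$\|e\|^2\le\frac{2}{2+\eta}\,v+\frac{2(4+\eta)}{\eta}\|Ae\|^2,$$

which implies (C1). ∎

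For the range $(1+\eta)\delta\le M\le2\delta$, where $0<\eta<1$, we fix the parameters

$$\vartheta=\frac{\eta}{10},\qquad\lambda=\frac2\vartheta,\qquad\Delta=(1+2\vartheta)\delta,\qquad\nu=2+\vartheta-\frac{(1-\vartheta)M}{(1+\vartheta)\delta}. \tag{6}$$

Because $1-2\vartheta\le(1-\vartheta)/(1+\vartheta)\le1$, they satisfy

$$\vartheta\le\nu\le1-\eta/2,\qquad \nu\le2-M/\delta+5\vartheta. \tag{7}$$

For a mixture, we write

$$U=v+\lambda\|Ae\|^2,\qquad R=U-(1-\nu)\|e\|^2 .$$

When $\varepsilon=0$, we have $Ae=Ac-y$, so $U$ can be computed from the data.

**Lemma 2.5.** *Suppose that $w^2\le\delta$, $(1+\eta)\delta\le M\le2\delta$, and $\delta$ is sufficiently large in terms of $\eta$. There is $\kappa=\kappa(\eta)>0$ such that, with probability at least $1-e^{-\kappa\delta}$ over $A$, condition (C2) holds, $R\ge0$ for all mixtures, and there is a function $\varphi\ge0$ with*

$$\langle g,e\rangle\le\varphi(g)\sqrt R\quad\text{for all } g \text{ and all mixtures}, \tag{8}$$

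$$\mathbb E_g\,\varphi(g)^2\le\Delta,\qquad\mathbb P_g\big(\varphi(g)^2>\Delta\big)\le e^{-\kappa\delta}. \tag{9}$$

*Proof.* Condition (C2) follows as before. For an integer $k\ge2$ and real $X,Y$,

$$\cos\frac{\pi}{2k}\,\big(X_+^2+Y_+^2\big)^{1/2}\le\max_{0\le j\le k}\Big(X\cos\frac{j\pi}{2k}+Y\sin\frac{j\pi}{2k}\Big)_+ .$$

Apply Lemma 2.3 to these $k+1$ angles, with $k$ large and $\xi/\sqrt\delta$ small in terms of $\eta$. Outside an event of $(g,A)$ whose probability is exponentially small in $\delta$, we obtain

$$\langle g,u\rangle_+^2+M\big(\|u\|-\|Au\|\big)_+^2\le(1+\vartheta)\delta\quad\text{for all }u\in B. \tag{10}$$

By Markov's inequality, for all $A$ outside an exponentially small event, Eq. 10 holds with probability at least $1/2$ over $g$. Fix such an $A$.

We have $(\|e\|-\|Ae\|)_+^2\ge(1-\vartheta)\|e\|^2-\|Ae\|^2/\vartheta$. Therefore, whenever Eq. 10 holds, Eqs 5, 6 give

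$$\frac{\langle g,e\rangle_+^2}{(1+\vartheta)\delta}+\vartheta\|e\|^2\le R\quad\text{for all mixtures}.$$

In particular, $R\ge\vartheta\|e\|^2$. Define $\varphi(g)$ as the supremum of $\langle g,e\rangle_+/\sqrt R$ over mixtures with $R>0$, or as zero if there are none. Then Eq. 8 holds. The function $\varphi$ is $\vartheta^{-1/2}$-Lipschitz and has median at most $\sqrt{(1+\vartheta)\delta}$. Concentration gives Eq. 9 for large $\delta$. ∎

## 3 Algorithms and convergence

For $\lambda>0$, $0\le\nu\le1$ and $p\in\mathbb R^N$, let

$$f(x)=\frac\lambda2\|Ax-y\|^2+\frac\nu2\|x-p\|^2 .$$

Above the threshold we take $\nu=0$. The second term is used only inside Algorithm 2.

**Algorithm 1.** *Choose $c_0\in C$, and set $v_0=0$ and $d_0=-\nabla f(c_0)$. For $i\ge0$, compute*

$$\begin{aligned}
x_i&=P_C(c_i+d_i),\\
d_{i+1}&=-\alpha_i\nabla f(x_i)+(1-\alpha_i)d_i,\\
c_{i+1}&=c_i+\alpha_i(x_i-c_i),\\
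v_{i+1}&=(1-\alpha_i)v_i+\alpha_i(1-\alpha_i)\|x_i-c_i\|^2,
\end{aligned}$$

*where*

$$\Gamma_i=v_i-\|x_i-c_i\|^2+2\langle d_i,x_i-c_i\rangle,\qquad\alpha_i=\min\left\{1,\frac{\Gamma_i}{2\lambda\|A(x_i-c_i)\|^2}\right\},$$

*and $\alpha_i=1$ if the denominator vanishes.*

If $Ac_i$ is updated along with $c_i$, an iteration uses one projection, one product with $A$ and one with $A^T$.

We record three properties. Since $\nabla f$ is affine, $d_i=-\nabla f(c_i)$. Suppose that $c_i$ and $v_i$ are the mean and variance of a mixture $\mu_i$, as they are for $i=0$. The point $x_i$ maximizes

$$x\mapsto v_i-\|x-c_i\|^2+2\langle d_i,x-c_i\rangle$$

over $C$, and this function has $\mu_i$-mean zero. Hence $\Gamma_i\ge0$ and $\alpha_i\in[0,1]$. Giving weight $1-\alpha_i$ to $\mu_i$ and weight $\alpha_i$ to $x_i$ produces a mixture with mean $c_{i+1}$ and variance $v_{i+1}$, which completes the induction. Evaluating the same function at $x^\star$, with $e_i=c_i-x^\star$, gives

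$$\Gamma_i\ge v_i-\|e_i\|^2-2\langle d_i,e_i\rangle. \tag{11}$$

Next, $x_i$ is at least as close to $c_i+d_i$ as $x^\star$ is. With $u_i=x_i-x^\star$, this reads

$$\|u_i\|^2\le2\langle u_i,e_i+d_i\rangle. \tag{12}$$

Finally, expanding the potential $\Psi_i=v_i+2f(c_i)$ gives

$$\Psi_{i+1}=\Psi_i-\alpha_i\Gamma_i+\alpha_i^2\Big(\lambda\|A(x_i-c_i)\|^2-(1-\nu)\|x_i-c_i\|^2\Big)\le\Psi_i-\tfrac12\alpha_i\Gamma_i. \tag{13}$$

We can now state the convergence theorem above the threshold.

**Theorem 3.1.** *Let $0<\eta\le1$, $\xi>0$ and $M\ge(2+\eta)(w+2+\xi)^2$. Run Algorithm 1 with $\nu=0$ and $\lambda\ge10/\eta$. With probability at least $1-2e^{-\xi^2/2}$, simultaneously for all $\varepsilon\in\mathbb R^M$, all $c_0\in C$ and all $i\ge0$,*

$$\|c_i-x^\star\|^2\le2\lambda\left(1-\frac1{6000\lambda^3}\right)^{i}\|Ac_0-y\|^2+6\lambda^2\|\varepsilon\|^2 .$$

*The same bound holds for every matrix satisfying (C1) and (C2) with $\lambda\ge1$.*

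*Proof.* By Lemma 2.4, it suffices to assume (C1) and (C2). Let

$$r_i=Ac_i-y=Ae_i-\varepsilon,\qquad E_i=v_i/\lambda+\lambda\|r_i\|^2 .$$

Then $\Psi_i=v_i+\lambda\|r_i\|^2\le\lambda E_i$. From Eq. 11 and (C1),

$$\Gamma_i\ge v_i/\lambda+\lambda\big(2\langle r_i,Ae_i\rangle-\|Ae_i\|^2\big)=E_i-\lambda\|\varepsilon\|^2 .$$

Suppose that $\Psi_i>2\lambda^2\|\varepsilon\|^2$. Then $E_i>2\lambda\|\varepsilon\|^2$, so $\Gamma_i\ge E_i/2$. Moreover,

$$\|r_i\|\le\sqrt{E_i/\lambda},\qquad\|Ae_i\|\le2\sqrt{E_i/\lambda},\qquad\|e_i\|^2\le v_i+\lambda\|Ae_i\|^2\le5\lambda E_i .$$

Eq. 12 and (C2) give $\|u_i\|\le2\|e_i\|+4\lambda\|r_i\|$. Consequently,

$$\|A(x_i-c_i)\|\le2\|u_i\|+\|Ae_i\|\le19\sqrt{\lambda E_i},$$

and $\alpha_i\ge1/(1444\lambda^2)$. By Eq. 13,

$$\Psi_{i+1}\le\Psi_i-\frac{E_i}{5776\lambda^2}\le\left(1-\frac1{6000\lambda^3}\right)\Psi_i .$$

Since the potential never increases, for every $i$ we have

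$$\Psi_i\le\max\left\{\left(1-\frac1{6000\lambda^3}\right)^i\lambda\|Ac_0-y\|^2,\ 2\lambda^2\|\varepsilon\|^2\right\}.$$

Condition (C1) gives $\|e_i\|^2\le2\Psi_i+2\lambda\|\varepsilon\|^2$, which proves the theorem. ∎

Below the threshold, we replace the missing measurements by guessing a Gaussian observation $p$ of the signal. Correct guesses are exponentially rare, and we cannot verify them at once. Repeated guessing would multiply the costs. The next algorithm avoids this by refining and thinning a population of guesses. If the population becomes too large, a random member is likely to be close to $x^\star$.

We use the parameters in Eq. 6. Let $J$ be the least integer with $(1+\vartheta)^{J-1}\ge44/\eta$, and set

$$Z=e^{(\nu/2+\vartheta)\Delta},\qquad n_1=\lceil Z\rceil,\qquad n_j=\lceil e^{2\vartheta\Delta}\rceil\quad(2\le j\le J).$$

The iteration limit $K_0=K_0(\eta)$ is fixed in Step 1 of the next proof.

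**Algorithm 2.** *The input is a point $c^0\in\mathbb R^N$ and a radius $t>0$. Set $s_0=0$ and, for $1\le j\le J$,*

$$t_j^2=(1+\vartheta)^{1-j}t^2,\qquad s_j=\nu\Delta/t_j^2,\qquad h_j=s_j-s_{j-1}.$$

*A particle consists of a vector $Y$, a center $c$, a function $L$ on $\mathbb R^N$ and a number $I$. Level $0$ has the single particle $(0,c^0,1,1)$. For $j=1,\dots,J$, each retained particle $(Y,c,L,I)$ of level $j-1$ independently produces $n_j$ independent children, as follows.*

1. *Draw a standard Gaussian vector $\zeta$ and set*
$$Y'=Y+h_jc+\sqrt{h_j}\,\zeta,\qquad L'(x)=L(x)\exp\Big(\sqrt{h_j}\langle\zeta,x-c\rangle-\tfrac{h_j}2\|x-c\|^2\Big).$$

2. *Run Algorithm 1 with $p=Y'/s_j$ from $P_C(c^0)$ until $\Gamma_i\le\vartheta\nu t_j^2$, for at most $K_0$ iterations. Let $c'$ and $U'$ belong to the mixture at which it stops. If the stopping test was not met, set $\widehat L=0$. Otherwise set*
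$$\widehat L=L'(c')\exp\Big(\frac{s_j}{2\nu}\big[(1-\nu+\vartheta)t_j^2-U'\big]\Big).$$

3. *Set $I'=\min\{n_jI,\widehat L\}$, and retain the child $(Y',c',L',I')$ with probability $I'/(n_jI)$.*

*If a completed level has more than $16J(J+1)Z$ retained particles, stop and return the center of a uniformly chosen one. Otherwise return the center with the least $U'$ among the retained particles of level $J$, or $c^0$ if there are none.*

At level $j$, the function $L(x)$ is a constant multiple of $\exp(-s_j\|x-p\|^2/2)$, so storing it requires only one additional number.

**Theorem 3.2.** *For each $0<\eta<1$ there are $\delta_0,\kappa>0$ with the following property. Suppose that $\delta\ge\delta_0$, $w^2\le\delta$, $(1+\eta)\delta\le M\le2\delta$ and $\varepsilon=0$. With probability at least $1-e^{-\kappa\delta}$ over $A$,*

$$\frac\eta7\|x-x^\star\|\le\|Ax-y\|\le2\|x-x^\star\|\quad\text{for all }x\in C, \tag{14}$$

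*and, from any $x\in C$, repeated use of Algorithm 2 finds $x'\in C$ with $\|Ax'-y\|\le\frac12\|Ax-y\|$ using an expected number of projections at most*

$$\exp\big(\delta-M/2+\eta\delta\big).$$

*Proof.* Fix $A$ as in Lemma 2.5. Applied to one-point mixtures, $R\ge0$ and (C2) give Eq. 14. Below, $K$ denotes positive constants that depend only on $\eta$.

Assume that $\|c^0-x^\star\|\le t$. In Steps 1–4 we show that Algorithm 2 returns a point $c$ with

$$\|c-x^\star\|^2\le(1-\vartheta)t^2\quad\text{with probability at least }\frac1{16(J+1)}. \tag{15}$$

*Step 1: the inner iteration.* Fix a level $j$, and write $\tau=s_j^{-1/2}$ and $p=x^\star+\tau g$. For a mixture, define

$$H=v+2f(c)-2f(x^\star)=R+\|e\|^2-2\nu\tau\langle g,e\rangle .$$

Suppose in this step that $\varphi(g)^2\le\Delta$ and $\varphi(-g)^2\le\Delta$. Since $t_j^2=\nu\Delta\tau^2$, Eq. 8 gives

$$|2\nu\tau\langle g,e\rangle|\le2t_j\sqrt{\nu R}. \tag{16}$$

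Thus $H\ge R/2+\|e\|^2-2t^2$. The starting point $P_C(c^0)$ is within $2t$ of $x^\star$, so (C2) and Eq. 16 give $H\le Kt^2$ initially. By Eq. 13, $H$ never increases. Hence $R_i$, $\|e_i\|^2$ and $U_i$ remain at most $Kt^2$.

For the one-point mixture at $x_i$, we have $R\le4\lambda\|u_i\|^2$. Therefore Eqs 12, 16 give

$$\|u_i\|^2\le2(1-\nu)\langle u_i,e_i\rangle-2\lambda\langle Au_i,Ae_i\rangle+2\nu\tau\langle g,u_i\rangle\le Kt\|u_i\|.$$

It follows that $\|A(x_i-c_i)\|\le Kt$. As long as $\Gamma_i>\vartheta\nu t_j^2\ge t^2/K$, Eq. 13 decreases $H$ by at least $t^2/K$. The stopping test is therefore met within a number of iterations that depends only on $\eta$. We take this number as $K_0$.

At termination, Eqs 11, 16 yield

$$\vartheta\nu t_j^2\ge R+\nu\|e\|^2-2\nu\tau\langle g,e\rangle\ge\big(\sqrt R-\sqrt\nu\,t_j\big)^2+\nu\big(\|e\|^2-t_j^2\big).$$

The middle expression equals $H-(1-\nu)\|e\|^2$. We conclude that

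$$\|e\|^2\le(1+\vartheta)t_j^2,\qquad U\le11t_j^2,\qquad H\le(1-\nu+\vartheta)t_j^2. \tag{17}$$

*Step 2: few particles are far from the signal.* In Steps 2 and 3, let the process run through all $J$ levels without the population limit. Let $\mathbb Q$ be the law of one path $(Y_1,\dots,Y_J)$ generated without thinning. The centers and the quantities $I_j$, $\widehat L_j$ and $L_j^\star=L_j(x^\star)$ are functions of the path. Induction on $j$ gives, for every nonnegative function $F$ of a path of length $j$,

$$\mathbb E\sum_{\text{retained at level }j}F=\mathbb E_{\mathbb Q}[I_jF]. \tag{18}$$

Let $\mathbb P^\star$ be the law under which the increments $Y_j-Y_{j-1}$ are independent Gaussian vectors with mean $h_jx^\star$ and covariance $h_j$ times the identity. Its density with respect to $\mathbb Q$ on the first $j$ levels is $L_j^\star$. Under $\mathbb P^\star$, the vector $g_j=\sqrt{s_j}\,(Y_j/s_j-x^\star)$ is standard Gaussian.

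Whenever the stopping test is met, the Gaussian form of $L_j$ gives

$$\log\frac{\widehat L_j}{L_j^\star}=\frac{s_j}{2\nu}\big[(1-\nu+\vartheta)t_j^2-H\big]. \tag{19}$$

Call a particle of level $j$ *far* if its center satisfies $\|e\|^2>(1-\vartheta)t_j^2$. For such a particle, the right side of Eq. 19 is at most

$$\vartheta\Delta+\sup_\mu\Big[\sqrt{s_j}\langle g_j,e\rangle-\frac{s_j}2\|e\|^2-\frac{s_jR}{2\nu}\Big],$$

where the supremum is over all mixtures. By Eqs 8, 9,

$$\mathbb E_g\sup_\mu\Big[\sqrt{s_j}\langle g,e\rangle-\frac{s_jR}{2\nu}\Big]\le\frac\nu2\,\mathbb E_g\varphi(g)^2\le\frac{\nu\Delta}2 .$$

Using $I_j\le\widehat L_j$, Eq. 18 and Lemma 2.2, the expected number of retained far particles at level $j$ is at most

$$\mathbb E_{\mathbb Q}\big[\widehat L_j\mathbf 1_{\rm far}\big]=\mathbb E_{\mathbb P^\star}\Big[\frac{\widehat L_j}{L_j^\star}\mathbf 1_{\rm far}\Big]\le Z. \tag{20}$$

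*Step 3: an accurate particle survives.* Call a path *typical* if, at each of its levels $j$,

$$\varphi(g_j)^2\le\Delta,\qquad\varphi(-g_j)^2\le\Delta,\qquad L_j^\star\le n_jL_{j-1}^\star .$$

On a typical path, Eqs 17, 19 give $\widehat L_j\ge L_j^\star$. By induction, $I_j\ge L_j^\star$.

Under $\mathbb P^\star$, given the past, $\log(L_j^\star/L_{j-1}^\star)$ is normal with mean $\sigma_j^2/2$ and variance $\sigma_j^2=h_j\|c-x^\star\|^2$, where $c$ is the parent's center. We have $\sigma_1^2\le\nu\Delta$. For $j\ge2$, we have $h_j=\vartheta s_{j-1}$, so Eq. 17 gives $\sigma_j^2\le2\vartheta\Delta$ if the past is typical. In both cases,

$$\log n_j\ge\sigma_j^2/2+\vartheta\Delta,\qquad\sigma_j^2\le\Delta .$$

Chebyshev's inequality and Eq. 9 show that the full path is typical with $\mathbb P^\star$-probability at least $1/2$, provided $\delta_0$ is large.

Give each retained particle the weight $L_j^\star/I_j$ if its path is typical, and weight zero otherwise. All weights are at most $1$. By Eq. 18, the expected total weight of each level is at most $1$, and the total weight $W$ of level $J$ satisfies $\mathbb EW\ge1/2$.

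The conditional expected total weight of a particle's children is at most its own weight, because $\mathbb E_{\mathbb Q}[L_j^\star\mid\text{past}]=L_{j-1}^\star$. The same then holds for its descendants at level $J$. Now group the pairs in $W^2$ by their last common ancestor. Subtrees of different children are conditionally independent, so an ancestor of weight $b$ contributes at most $b^2\le b$ in conditional expectation. The diagonal terms obey the same bound. Summing over levels gives $\mathbb EW^2\le J+1$. Hence

$$\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac1{4(J+1)}. \tag{21}$$

*Step 4: the output.* By Eqs 20, 21 and Markov's inequality, with probability at least $1/(8(J+1))$ we have $W>0$ and no level has more than $8J(J+1)Z$ retained far particles. Suppose that this occurs.

If the population limit is exceeded, at least half of the particles at that level are not far. The returned center then satisfies the inequality in Eq. 15 with probability at least $1/2$.

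Otherwise, level $J$ contains a typical particle. By Eq. 17, the returned particle has $U\le11t_J^2$. Since $R\ge0$,

$$\|e\|^2\le\frac U{1-\nu}\le\frac{22\,t_J^2}{\eta}\le\frac{t^2}2 .$$

This proves Eq. 15.

*Step 5: repetition and cost.* Let $\varrho=\|Ax-y\|>0$. Start with $c^0=x$ and $t=7\varrho/\eta$. Apply Algorithm 2 repeatedly, each time replacing $c^0$ by the output and $t$ by $\sqrt{1-\vartheta}\,t$, until $t\le\varrho/8$. This takes at most $K$ applications.

By Eqs 14, 15, with probability at least $1/K$ the final point $c$ is within $\varrho/8$ of $x^\star$. Then $x'=P_C(c)$ is within $\varrho/4$ of $x^\star$, and its residual is at most $\varrho/2$. The residual can be checked, so we repeat the whole attempt until it succeeds.

Because of the population limit, every application uses at most $KZe^{2\vartheta\Delta}$ projections, whatever its input. By Eq. 7, the expected total is at most

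$$K\exp\big((\nu/2+3\vartheta)\Delta\big)\le K\exp\big(\delta-M/2+8\vartheta\delta\big).$$

Since $8\vartheta<\eta$, this is at most the claimed bound for large $\delta_0$. ∎

We next show that no algorithm has a better exponent.

**Theorem 3.3.** *For each $0<\eta<1$ there are $\delta_0,\kappa,K>0$ with the following property. Let $\delta\ge\delta_0$, $1\le M\le2(1-\eta)\delta$ and $N\ge K\delta$. There is a random instance $(C,P_C,x^\star)$, independent of $A$, in which $C$ is a finite subset of the unit sphere and $w(C,x^\star)^2\le\delta$, such that the following holds. Every projection algorithm that receives $y=Ax^\star$ and uses at most*

$$\exp\big(\delta-M/2-\eta\delta\big)$$

*projections returns a point within distance $1/2$ of $x^\star$ with probability at most $e^{-\kappa\delta}$.*

*Proof.* Let $\vartheta=\eta/10$, $n=\lceil\delta/\vartheta^3\rceil$ and $\rho^2=2(1-4\vartheta)\delta/n$. It suffices to treat $N=n$. For larger $N$, place the instance in the first $n$ coordinates. The other columns of $A$ then carry no information, and the other coordinates of a query do not affect its answer.

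First, we construct a set $D$ of unit vectors such that

$$|D|\le e^{(1-2\vartheta)\delta},\qquad\max_{x\in D}\langle x,u\rangle\ge\rho\quad\text{for every unit vector }u. \tag{22}$$

A coordinate of a uniform unit vector has density at least $\frac12(1-z^2)^{(n-3)/2}$ on $[-1,1]$. Thus it exceeds $s\in(0,1)$ with probability at least

$$\frac12\int_s^1z(1-z^2)^{(n-3)/2}dz\ge\frac{(1-s^2)^{n/2}}{2n}.$$

For $s=\rho+1/n$ and large $\delta$, this is at least $e^{-(1-3\vartheta)\delta}$. Hence $\lfloor e^{(1-2\vartheta)\delta}\rfloor$ independent uniform points all miss a given cap $\{x:\langle x,u\rangle\ge s\}$ with probability at most $\exp(-e^{\vartheta\delta}/2)$. A union bound over a $(1/n)$-net with at most $(3n)^n$ points proves Eq. 22.

Fix $D$, draw $x^\star$ uniformly from the sphere, and set $C=D\cup\{x^\star\}$. Break ties in $P_C$ by a fixed order in which $x^\star$ comes last. We use the cap estimate $\mathbb P(\langle z,u\rangle\ge s)\le e^{-ks^2/2}$, where $z$ is uniform on the unit sphere of $\mathbb R^k$, $u$ is a unit vector and $s\ge0$ [22].

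By this estimate, the event $\mathcal E=\{\max_{x\in D}\langle x,x^\star\rangle\le\vartheta\}$ has probability at least $1-e^{-4\delta}$. On $\mathcal E$, every $x\in D$ satisfies $\|x-x^\star\|^2\ge2(1-\vartheta)$. Consequently,

$$w\le\frac{\mathbb E_g\max_{x\in C}\langle g,x-x^\star\rangle}{\sqrt{2(1-\vartheta)}}\le\left(\frac{\log(|D|+1)}{1-\vartheta}\right)^{1/2}\le\sqrt\delta .$$

The instance in the theorem is obtained by conditioning on $\mathcal E$. This at most doubles any probability, so we continue with the unconditioned law.

Let $T$ be the algorithm's budget. Run it with the true $A$ and $y$, but answer its queries using $P_D$. Given $A$ and $y$, its queries and output in this run are independent of $x^\star$. All points of $C$ have norm one, so Eq. 22 shows that $P_C(p)=P_D(p)$ unless

$$p\ne0\quad\text{and}\quad\langle x^\star,p/\|p\|\rangle>\rho. \tag{23}$$

Every point within distance $1/2$ of $x^\star$ also satisfies Eq. 23. Thus the true run can succeed only if one of at most $T+1$ points from the run with $P_D$ satisfies Eq. 23.

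Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $b=\|\Pi x^\star\|^2$. Writing $x^\star$ as a normalized Gaussian vector, concentration gives $b\le(M+2\vartheta\delta)/n<\rho^2$, except with probability exponentially small in $\delta$. Given $A$ and $y$,

$$x^\star=\Pi x^\star+\sqrt{1-b}\,z,$$

where $\Pi x^\star$ is known and $z$ is uniform on the unit sphere of $\ker A$. For a fixed unit vector $u$, let $u'$ be a unit vector of $\ker A$ in the direction of $u-\Pi u$, chosen arbitrarily if this vector is zero. The Cauchy–Schwarz inequality gives $\langle x^\star,u\rangle\le(b+\langle z,u'\rangle_+^2)^{1/2}$. Therefore, when the bound on $b$ holds,

$$\mathbb P\big(\langle x^\star,u\rangle>\rho\mid A,y\big)\le\exp\Big(-\frac{(n-M)(\rho^2-b)}2\Big)\le\exp\Big(-\delta+\frac M2+6\vartheta\delta\Big).$$

A union bound over the $T+1$ points gives at most $2e^{-4\vartheta\delta}$, which proves the theorem. ∎

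Together, the three theorems give Eq. 4.

**Corollary 3.4.** *Fix $0<\gamma\le\frac12$, and let $\delta\to\infty$ with $M/\delta\to a\in(1,\infty)$. Then*

$$\frac1\delta\log\big(1+T(\delta,M,\gamma)\big)\longrightarrow\max\Big\{1-\frac a2,\,0\Big\}.$$

*If $a>2$, then $T(\delta,M,\gamma)\le K(a)\log(1/\gamma)$ for all sufficiently large $\delta$.*

*Proof.* The starting point $P_C(0)$ is within distance $2$ of $x^\star$. For $a>2$, apply Theorem 3.1 with $2+\eta<a$, $\lambda=10/\eta$ and $\xi=2$.

For $1<a\le2$, keep at most $\lfloor2\delta\rfloor$ rows and rescale them. Apply Theorem 3.2 a number of times that depends only on $\eta$ and $\gamma$. Markov's inequality turns the expected cost into a fixed budget at the price of a constant factor. For $a<2$, Theorem 3.3 gives the lower bound. Finally, let $\eta\to0$. ∎

## 4 Applications

We give two consequences of Theorem 3.1. In both, $A$ is Gaussian and independent of the signal, and we take $\eta=0.1$ and $\lambda=100$.

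### 4.1 Signal processing

Suppose that $C$ is a union of $q$ subspaces of dimension at most $k$. Each difference $x-x^\star$ lies in one of $q$ subspaces of dimension at most $k+1$. Concentration gives

$$w\le\sqrt{k+1}+\sqrt{2\log q}.$$

For signals whose orthonormal wavelet coefficients are supported on a rooted binary subtree with $k$ nodes, we have $q\le4^k$, and the exact projection is computable in polynomial time [23]. Since $2.1\,(1+\sqrt{2\log4})^2<15$, Algorithm 1 converges linearly, up to the noise term, from $M\ge15k$ measurements. This holds for every signal length, with probability tending to one as $k\to\infty$. For comparison, the asymptotic guarantee of Cartis and Thompson [24] for iterative tree projection with a constant step uses $50k$ measurements.

The threshold is optimal in the worst case, but special sets can be easier. For $k$-sparse vectors with $N/k\to\infty$, the estimate above gives about $4k\log(N/k)$ measurements as $\eta\to0$, whereas $\ell_1$ minimization needs about $2k\log(N/k)$ [9].

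### 4.2 Image recovery

Let $C$ be the set of images produced by an $\ell$-bit compression code whose encoder finds a nearest codeword; compare [7]. Then $w^2\le2\ell\log2$ at every codeword.

Let $x^\natural$ be an arbitrary image, observed as $y=Ax^\natural+\varepsilon$. Apply Theorem 3.1 with $x^\star=P_C(x^\natural)$, and include $A(x^\natural-x^\star)$ in the noise. This vector has norm at most $2\operatorname{dist}(x^\natural,C)$ with probability at least $1-e^{-M/2}$. Since $4.2\log2<3$, any $M\ge3\ell$ gives

$$\limsup_{i\to\infty}\|c_i-x^\natural\|\le K\big(\operatorname{dist}(x^\natural,C)+\|\varepsilon\|\big)$$

with an absolute constant $K$ and with probability tending to one as $\ell\to\infty$. No structure of the code is needed beyond the exact encoder.

## 5 Conclusion

For Gaussian measurements and closed sets accessed through exact projections, the worst-case cost of recovery changes sharply at $M=2\delta$. At any fixed ratio $M/\delta$ above $2$, an averaged CQ iteration with a conjugate gradient direction converges at a dimension-free linear rate, using neither the operator norm nor the noise level. At ratios between $1$ and $2$, noiseless recovery costs $\exp(\delta-M/2+o(\delta))$ projections.

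The lower bound concerns access through projections, in dimensions that are a large multiple of $\delta$. It does not assert hardness for an explicitly described set. The constants in Theorem 3.1 have not been optimized, and no numerical experiments are reported. The exact cost for a fixed ratio $N/\delta$, for approximate projections, and for noisy data below the threshold remains open.
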